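# A square-root barrier for the initialized rank of TriFac under oblivious tie-breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor robust PCA splits a tensor into a low-tubal-rank part and a sparse part. The TriFac algorithm of Wang, Jin and Yang does this by thresholding only an $r\times r\times d_3$ core, and its best cost estimate takes $r$ to be twice the true tubal rank $r^*$. We show that $r$ must grow with the side length $d$, if the published parameters are used and the ties caused by the zero initialization are broken without looking at the data. With coordinate frames and $r\le\sqrt{d/d_3}/2.1$, the algorithm returns a zero low-rank part on *every* input. A similar bound holds for random frames. For Gaussian factors with $\pm1$ outliers at rate $p$, and $1\ll r^*d_3\le d^{1/7}$, the core leaves zero at the sharp threshold $r=\sqrt{\pi dr^*/2}\,/(1-p+p/\sqrt e)$. The square root is the right order. For random frames, $p\le0.9$ and $r^*d_3=d^{o(1)}$, the iterates reach exponentially small error at a rank $O(\sqrt{d/d_3})$ on rank-one sign tensors. If also $r^*d_3\ge\log d$, they do so at a rank $O(\sqrt{dr^*\log d})$ in the Gaussian model.

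## 1 Introduction

Tensor robust PCA (TRPCA) seeks a tensor $\mathcal L^*$ of small tubal rank $r^*$ from an observation $\mathcal M=\mathcal L^*+\mathcal S^*\in\mathbb R^{d_1\times d_2\times d_3}$, where $\mathcal S^*$ holds the outliers. Put $d=\max\{d_1,d_2\}$ and $\lambda=(dd_3)^{-1/2}$. The convex model of Lu et al. [10] is

$$\min\ \|\mathcal L\|_\star+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad\mathcal L+\mathcal S=\mathcal M.\tag{1}$$

To avoid large SVDs, Wang, Jin and Yang [16] introduced the TriFac model

$$\min\ \|\mathcal C\|_\star+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad\mathcal P*\mathcal C*\mathcal Q^\top+\mathcal S=\mathcal M,\quad\mathcal P^\top*\mathcal P=\mathcal Q^\top*\mathcal Q=\mathcal I_r,\tag{2}$$

together with an augmented Lagrangian algorithm. They show that global solutions of (2) solve (1) once the initialized rank $r$ reaches the tubal rank of a solution of (1). They also state a sub-optimality bound for the algorithm, estimate its cost for $r=2r^*=O(1)$, and observe a phase transition in $r$.

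We ask how small $r$ can be for the algorithm, as opposed to the model. While the core is zero, every pair $(\mathcal P,\mathcal Q)$ solves the two Procrustes subproblems, so these steps learn nothing. The core becomes nonzero only if a two-sided sketch of a tensor with entries $O(\lambda)$ has a singular value above $1$. This forces the sketch to be large.

Our contributions concern the algorithm with its published parameters.

1. With coordinate frames and $r\le\sqrt{d/d_3}/2.1$, the low-rank output is zero on every input. A probabilistic version covers random frames and, after random sign changes of the input, every data-independent rule (Theorem 1).
2. For coordinate or random frames, we find the sharp threshold for leaving zero in the Gaussian model of [16], when $1\ll r^*d_3\le d^{1/7}$ (Theorem 2).
3. For random frames, we prove a nearly matching recovery result (Theorem 3). It assumes incoherence, a flat spectrum, $r^*d_3=d^{o(1)}$ and random $\pm1$ outliers at rate at most $0.9$. It covers ranks up to $d^{2/3}$, apart from a small excluded set.
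4. In the range of item 1, the output can be worse than the optimum by a factor of almost $\sqrt{dd_3}$. We also give a counterexample to Proposition 1 of [16].

Section 2 fixes notation and reviews related work. Section 3 describes the iteration, Section 4 proves the theorems, and Section 5 draws consequences.

## 2 Preliminaries and related works

### 2.1 Notations and tools

A *slice* of a tensor means a frontal slice of its discrete Fourier transform along the third mode. The t-product $*$ multiplies slices, and $\top$ takes their conjugate transposes. The norm $\|\mathcal X\|_\star$ is the average nuclear norm of the slices. The norm $\|\mathcal X\|$ is their largest spectral norm, and it equals the spectral norm of the block circulant matrix $\operatorname{bcirc}(\mathcal X)$. We have $\|\mathcal X\|\le\sqrt{d_3}\|\mathcal X\|_F$, and every entry of a slice has modulus at most $d_3\|\mathcal X\|_\infty$.

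The map $\mathfrak S$ replaces each singular value $x$ of each slice by $\max\{x-1,0\}$. The map $\operatorname{clip}_\lambda$ projects each entry onto $[-\lambda,\lambda]$. The largest row norm of a matrix is $\|X\|_{2,\infty}$.

We write $x\lesssim y$ for $x\le d^{o(1)}y$, uniformly over slices and iterations. "W.h.p." means with probability $1-O(d^{-10})$, which suffices for all union bounds below. We use four standard facts.

- **(T1)** [1, Theorem 6.10] A convex $\ell$-Lipschitz function of independent signs exceeds its mean by more than $u\ell$ with probability at most $e^{-u^2/8}$.
- **(T2)** [14] A sum of independent centered matrices of size $d^{O(1)}$, with norms at most $R$ and matrix variance at most $v$, has norm $O(\sqrt{v\log d}+R\log d)$ w.h.p.
- **(T3)** [15] An $m\times r$ standard Gaussian matrix $G$, with $m\ge r$, has singular values $\sqrt m\pm O(\sqrt r+u)$ with probability $1-2e^{-u^2}$. For fixed $X$, with probability $1-O(e^{-r})$, we have $\|XG\|=O(\sqrt r\|X\|+\|X\|_F)$ and $\|XG\|_F=O(\sqrt r\|X\|_F)$.
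- **(T4)** [7] If $X$ and $X'$ both have rank $k$, their rank-$k$ polar factors are within $2\|X-X'\|_F/(\sigma_k(X)+\sigma_k(X'))$ in Frobenius norm.

### 2.2 Related works

Model (1) extends principal component pursuit [2]. TriFac builds on the two-factor active subspace method of Liu and Yan [9] and on the inexact augmented Lagrangian method of Lin, Chen and Ma [8]. The closest negative result we know is in [8]: the convex iteration may miss the optimum when the reciprocals of its penalties are summable.

Recent work describes the stationary points of factorized nuclear norm problems with smooth losses [11, 12] and of factorized robust PCA [6]. Other nonconvex TRPCA algorithms have recovery guarantees [13]. We know of no earlier dimension-dependent lower bound on the initialized rank of TriFac, and of no recovery guarantee for its iterates.

Three ideas in our proofs are borrowed. Linearizing an entrywise function of inner products comes from the theory of kernel random matrices [3, 5]. Concentration of a random support on a tangent space is used as in [2]. Linearizing a splitting method once the support has settled follows [4].

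## 3 The TriFac iteration

### 3.1 The algorithm and its ties

Let $\mathcal M\ne0$, $\rho=1.1$ and $\mu_t=\rho^t/\|\mathcal M\|$. Write $\mathcal W_t=-\mathcal Y_t$, where $\mathcal Y_t$ is the multiplier in [16]. Algorithm 1 of [16] starts with all variables zero and repeats

$$\begin{aligned}
\mathcal Z_t&=\mu_t(\mathcal M-\mathcal S_t)+\mathcal W_t,\\
\mathcal P_{t+1}&\in\operatorname{argmax}_{\mathcal P^\top*\mathcal P=\mathcal I_r}\langle\mathcal P,\mathcal Z_t*\mathcal Q_t*\mathcal C_t^\top\rangle,\\
\mathcal Q_{t+1}&\in\operatorname{argmax}_{\mathcal Q^\top*\mathcal Q=\mathcal I_r}\langle\mathcal Q,\mathcal Z_t^\top*\mathcal P_{t+1}*\mathcal C_t\rangle,\\
\mathcal C_{t+1}&=\mu_t^{-1}\mathfrak S(\mathcal P_{t+1}^\top*\mathcal Z_t*\mathcal Q_{t+1}),\qquad
\mathcal L_{t+1}=\mathcal P_{t+1}*\mathcal C_{t+1}*\mathcal Q_{t+1}^\top,\\
\mathcal W_{t+1}&=\operatorname{clip}_\lambda\big(\mathcal W_t+\mu_t(\mathcal M-\mathcal L_{t+1})\big),\\
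\mathcal S_{t+1}&=\mathcal M-\mathcal L_{t+1}-(\mathcal W_{t+1}-\mathcal W_t)/\mu_t.
\end{aligned}\tag{3}$$

The last two lines are the exact $\mathcal S$-minimization and the multiplier update. Equation (19) of [16] prints the threshold as $\lambda/\rho$. The minimization, and the analysis in [16], use $\lambda/\mu_t$.

The maximizers in (3) are not unique when $\mathcal C_t$ is rank deficient, and [16] does not specify a choice.

**Definition 1.** A tie-breaking rule is *oblivious* if, until the core first becomes nonzero, it takes $(\mathcal P_t,\mathcal Q_t)$ from a possibly random sequence independent of $\mathcal M$. We consider two such rules in particular.

- The *coordinate rule* takes every slice of both frames to be the first $r$ columns of the identity while the core is zero. The closed form in [16] gives this rule if the SVD routine returns identity factors for a zero matrix.
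- The *uniform rule* draws every maximizer uniformly from the set of maximizers, with fresh randomness.

### 3.2 The trajectory of a zero core

Let $a_t=\sum_{j<t}\mu_j=10\mu_0(\rho^t-1)$. Define $\bar{\mathcal Z}_0=\mu_0\mathcal M$ and

$$\bar{\mathcal Z}_t=(1+\rho)\operatorname{clip}_\lambda(a_t\mathcal M)-\rho\operatorname{clip}_\lambda(a_{t-1}\mathcal M),\qquad t\ge1.\tag{4}$$

**Lemma 1.** *If $\mathcal C_0=\dots=\mathcal C_t=0$, then $\mathcal Z_t=\bar{\mathcal Z}_t$, and $\mathcal C_{t+1}=0$ if and only if $\|\mathcal P_{t+1}^\top*\bar{\mathcal Z}_t*\mathcal Q_{t+1}\|\le1$. Moreover, $\|\bar{\mathcal Z}_0\|=1$, and $\|\bar{\mathcal Z}_t\|_\infty\le2.1\lambda$ for $t\ge1$.*

*Proof.* Induction gives $\mathcal W_t=\operatorname{clip}_\lambda(a_t\mathcal M)$. For $t\ge1$, the last line of (3) gives $\mathcal Z_t=\mathcal W_t+\rho(\mathcal W_t-\mathcal W_{t-1})$. Corresponding entries of $\mathcal W_t$ and $\mathcal W_{t-1}$ never have opposite signs, so they differ by at most $\lambda$. The criterion follows from the definition of $\mathfrak S$. □

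While the core is zero, the stopping test of [16] reads

$$\max\{\|\mathcal W_{t+1}-\mathcal W_t\|_\infty,\ \|\mathcal W_{t+1}-\mathcal Z_t\|_\infty\}\le\mu_t\varepsilon.$$

Such a run therefore stops within $T_\varepsilon=2+\max\{0,\lceil\log_\rho(4\lambda\|\mathcal M\|/\varepsilon)\rceil\}$ iterations. It returns $\mathcal L=0$ with $\|\mathcal S-\mathcal M\|_\infty\le\varepsilon$. The theorems below concern the sequence (3) without the stopping test, and this observation transfers the lower bounds to the stopped algorithm.

## 4 Theoretical analysis

### 4.1 A lower bound for every input

**Theorem 1.** *Let $\mathcal M\ne0$ be arbitrary.*

*(I) Under the coordinate rule, if $r\le\sqrt{d/d_3}/2.1$, then $\mathcal C_t=0$ for all $t$.*

*(II) Under the uniform rule, if $r\le\sqrt{d/d_3}/9$, then $\mathcal C_1=\dots=\mathcal C_T=0$ with probability at least*
$$1-Td_3(d+1)\exp\big(-\sqrt{d/d_3}/68\big).$$

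*(III) Statement (II) holds for every oblivious rule on the input $(\eta_i\eta_j'\mathcal M_{ijk})$, where $\eta_i,\eta_j'$ are independent uniform signs.*

Recall that $d$ is the larger side. If $d_2\le\sqrt{d_1/d_3}/2.1$, the coordinate rule therefore returns zero for every admissible $r$.

*Proof.* By Lemma 1, $\mathcal C_1=0$. For $t\ge1$, each slice $Z$ of $\bar{\mathcal Z}_t$ has entries of modulus at most $b=2.1\sqrt{d_3/d}$. Its leading $r\times r$ block has norm at most $rb$, which proves (I).

For (III), the sign changes preserve $\mu_0$ and replace $Z$ by $DZD'$, where $D=\operatorname{diag}(\eta)$ and $D'=\operatorname{diag}(\eta')$. Condition on the frames, and let $P,Q$ be their slices.

The norm of a row of $ZD'Q$ is a convex $b$-Lipschitz function of $\eta'$ with mean at most $b\sqrt r$. By (T1), all rows have norm at most $b'=b(\sqrt r+u)$, except with probability $de^{-u^2/8}$. Given this event, $\|P^HDZD'Q\|_F$ is a convex $b'$-Lipschitz function of $\eta$ with mean at most $b'\sqrt r$. Hence

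$$\|P^HDZD'Q\|\le b(\sqrt r+u)^2$$

except with probability $(d+1)e^{-u^2/8}$. Take $u=(4b)^{-1/2}$. Since $r\le1/(4b)$, the right side is at most $1$. A union bound over slices and iterations proves (III).

The law of a uniform frame is invariant under sign changes, so (II) follows from (III). □

### 4.2 The sharp threshold in the Gaussian model

We say that $\mathcal S^*$ has *rate* $p$ if its entries are independent, equal to each of $\pm1$ with probability $p/2$, and zero otherwise. By (T2), $\lambda\|\mathcal S^*\|=O(\sqrt{\log d})$ w.h.p. when $d_3\le d$.

In the *Gaussian model*, $d_1=d_2=d$, $N=r^*d_3$ and $\mathcal L^*=\mathcal A*\mathcal B/\sqrt N$. The factors $\mathcal A\in\mathbb R^{d\times r^*\times d_3}$ and $\mathcal B\in\mathbb R^{r^*\times d\times d_3}$ have independent standard Gaussian entries, and $\mathcal S^*$ is independent of them with rate $p$. This is the synthetic model of [16], normalized by the expected energy instead of the observed one.

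**Theorem 2.** *Consider the Gaussian model with $N\to\infty$ and $N\le d^{1/7}$, under the coordinate or the uniform rule. Fix $\delta\in(0,1)$ and put*
$$r_c=\frac{\sqrt{\pi dr^*/2}}{1-p+p/\sqrt e}.$$

*(I) If $r\le(1-\delta)r_c$, then with probability $1-o(1)$ we have $\mathcal C_t=0$ for all $t\le d$. For any fixed tolerance, the algorithm then returns $\mathcal L=0$.*

*(II) If $(1+\delta)r_c\le r\le d$, then with probability $1-o(1)$ we have $\mathcal C_t\ne0$ for some $t\le d$.*

The threshold is a constant times the geometric mean of $d$ and $r^*$, and it does not depend on $d_3$. The proof uses three lemmas. From now on, $\gamma=\sqrt{r/d}$.

**Lemma 2 (Random projections).** *Let $d^{1/3}\le r\le d^{2/3}$ and $k\lesssim1$. Let $\Pi,\Pi'$ project onto independent uniform $(r-k)$-dimensional subspaces of two fixed subspaces of codimension $k$ in $\mathbb R^d$ or $\mathbb C^d$. For fixed unit vectors $x,y$ and a fixed matrix $X$, the following hold w.h.p.*

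*(a) $\|\Pi x\|\le2\gamma$. If $k=0$, then $|x^H\Pi y-\gamma^2x^Hy|\lesssim\gamma d^{-1/2}$.*

*(b) $\|\Pi X\Pi'\|=O(\gamma^2\|X\|+\gamma d^{-1/2}\|X\|_F)=O(\gamma\|X\|)$.*

*Proof.* For $x$ in the ambient subspace, $\|\Pi x\|^2$ is a ratio of chi-square variables. It equals $\frac{r-k}{d-k}(1+O(\sqrt{\log d/r}))$ w.h.p. Projection onto that subspace and polarization give (a).

For (b), realize the two subspaces as ranges of Gaussian matrices $G,G'$. By (T3), $\|\Pi X\Pi'\|=O(\|G^HXG'\|/d)$. Apply (T3) first to $G'$ and then to $G$. □

In particular, if $k=0$ and $U$ has at most $d^{1/7}$ orthonormal columns, then all singular values of $\Pi U$ are $(1+o(1))\gamma$.

Let $g$ be standard Gaussian, and let $\zeta$ be an independent copy of an entry of $\mathcal S^*$. Put

$$\kappa(\theta)=\mathbb E\big[g\operatorname{clip}_1(\theta(g+\zeta))\big].$$

**Lemma 3.** *The function $\kappa$ increases to $\kappa_\infty=\sqrt{2/\pi}\,(1-p+p/\sqrt e)$. It satisfies $\kappa(\theta)\le\theta$ and $\kappa_\infty-\kappa(\theta)=O(\theta^{-2})$. For $q\ge1$,*
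$$\kappa_\infty-\kappa(\theta/q)\le q^4\big(\kappa_\infty-\kappa(\theta)\big).$$

*Proof.* Gaussian integration by parts gives $\kappa(\theta)=\theta\,\mathbb P(|g+\zeta|<1/\theta)=2\int_0^1f(x/\theta)\,dx$. Here $f$ is the density of $g+\zeta$:

$$\sqrt{2\pi}f=(1-p)e^{-u_1}+pe^{-1/2}e^{-u_2},\qquad u_1=\tfrac{x^2}2,\quad u_2=\tfrac{x^2}2-\log\cosh x.$$

Both $u_i$ vanish at $0$ together with their first derivatives. Their second derivatives are $1$ and $\tanh^2x$. So for $x\ge0$ they increase, and $\tanh(qx)\le q\tanh x$ gives $u_i(qx)\le q^4u_i(x)$. Together with $1-e^{-q^4u}\le q^4(1-e^{-u})$, this proves all claims. □

**Lemma 4 (Linearization).** *Let $\mathcal R_\theta$ be the leading $m\times m\times d_3$ block of $\operatorname{clip}_1(\theta\mathcal M)-\kappa(\theta)\mathcal L^*$, where $N^3\le m\le d$ and $N\ge2$. With $\sigma_m=md_3/\sqrt N$,*
$$\mathbb E\sup_{\theta\ge0}\|\mathcal R_\theta\|=O(\sigma_mN^{-1/4}\log N).$$

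*Proof.* First fix an odd function $\psi$ with $|\psi|\le1$, and put $\kappa_\psi=\mathbb E[g\psi(g+\zeta)]$. Let $K$ be the block circulant matrix of the leading block of $\psi(\mathcal M)-\kappa_\psi\mathcal L^*$. Its rows and columns are indexed by pairs $(i,u),(j,v)\in[m]\times[d_3]$.

Expand $\operatorname{tr}(KK^\top)^2$ over two rows $(i,u),(i',u')$ and two columns $(j,v),(j',v')$. At most $2m^3d_3^4$ terms have $i=i'$ or $j=j'$, and each has expectation $O(1)$.

Every other term involves four independent outlier entries. It also involves two rows of $\operatorname{bcirc}(\mathcal A)$ and two columns of $\operatorname{bcirc}(\mathcal B)$, which are four independent standard Gaussian vectors in $\mathbb R^N$. Its expectation is therefore

$$J=\mathbb E_{y,y'}\Big(\mathbb E_x\,\bar\psi\big(\tfrac{\langle x,y\rangle}{\sqrt N}\big)\bar\psi\big(\tfrac{\langle x,y'\rangle}{\sqrt N}\big)\Big)^2,\qquad\bar\psi(z)=\mathbb E\psi(z+\zeta)-\kappa_\psi z.$$

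Let $\alpha=\|y\|/\sqrt N$ and $\alpha'=\|y'\|/\sqrt N$, and let $c$ be the cosine between $y$ and $y'$. These three variables are independent. Put $\chi(\alpha)=\mathbb E[g\bar\psi(\alpha g)]$. Since $\bar\psi$ is odd, the Hermite expansion bounds the modulus of the inner expectation by

$$|\chi(\alpha)\chi(\alpha')c|+(1+\alpha)(1+\alpha')|c|^3.$$

We have $\chi(1)=0$. Differentiating the Gaussian density shows that $\chi'$ is bounded for $\alpha\ge1/2$, and $\chi$ itself is bounded for $\alpha\le1/2$. Thus $\chi(\alpha)=O(|\alpha-1|)$. Now $\mathbb E(\alpha-1)^2\le2/N$, $\mathbb Ec^2=1/N$ and $\mathbb Ec^6\le15/N^3$, so $J=O(N^{-3})$. Uniformly in $\psi$, we obtain

$$\mathbb E\|K\|^4=O\big((md_3)^4(N^{-3}+m^{-1})\big)=O(\sigma_m^4/N).\tag{5}$$

Bound (5) applies to $\mathcal R_{1/N}$. It also applies to $\theta\,\partial_\theta\mathcal R_\theta$, with $\psi(z)=\theta z\mathbf 1(|\theta z|<1)$. Integrating against $d\theta/\theta$ proves the claim for $\theta\in[1/N,N^2]$.

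For the remaining values we have, entrywise,

$$|\mathcal R_\theta|\le(|\mathcal M|+|\mathcal L^*|)/N\quad(\theta\le1/N),$$
$$|\mathcal R_\theta-\mathcal R_{N^2}|\le\mathbf 1(|\mathcal M|\le N^{-2})+O(N^{-4})|\mathcal L^*|\quad(\theta\ge N^2).$$

An entry of $\mathcal M$ has density at most $\mathbb E\alpha^{-1}=O(1)$, so both majorants have mean square $O(N^{-2})$. By $\|\mathcal X\|\le\sqrt{d_3}\|\mathcal X\|_F$, these ranges contribute $O(\sigma_mN^{-1/2})$. □

*Proof of Theorem 2.* Frames of different ranks can be coupled so that they are nested, and the norm in Lemma 1 is then monotone in $r$. So we may assume $r=(1\pm\delta+o(1))r_c$. For large $d$, this gives $\max\{N^3,d^{1/3}\}\le r\le d^{2/3}$.

By (T3), for $m\in\{r,d\}$, the nonzero singular values of the slices of the leading $m\times m\times d_3$ block of $\mathcal L^*$ are all $(1+o(1))\sigma_m$. In particular, $\|\mathcal M\|=(1+o(1))\sigma_d$.

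Put $\theta_t=a_t/\lambda$ and $c_t=2.1\kappa(\theta_t)-1.1\kappa(\theta_{t-1})\ge0$. By (4), with $m=d$,

$$\bar{\mathcal Z}_t=\lambda c_t\mathcal L^*+\lambda(2.1\mathcal R_{\theta_t}-1.1\mathcal R_{\theta_{t-1}}).$$

Also $\lambda\sigma_r=\gamma^2\lambda\sigma_d=r/\sqrt{dr^*}$. We claim that with probability $1-o(1)$, uniformly for $1\le t<d$,

$$\|\mathcal P_{t+1}^\top*\bar{\mathcal Z}_t*\mathcal Q_{t+1}\|=c_t\,r/\sqrt{dr^*}+o(1).\tag{6}$$

For the coordinate rule, this is Lemma 4 with $m=r$. For the uniform rule, use Lemma 4 with $m=d$, then apply Lemma 2(a) to $\mathcal L^*$ and Lemma 2(b) to the remainder. The slices of the remainder have Frobenius norm $O(\lambda dd_3)$, so the second term in Lemma 2(b) is $O(\gamma\sqrt{d_3})=o(1)$.

It remains to find $\max_tc_t$. We have $\theta_1=o(1)$ and $\theta_t=1.1\theta_{t-1}+\theta_1$. If $\theta_{t-1}\le100\theta_1$, then $c_t=o(1)$. Otherwise $\theta_t/\theta_{t-1}\le1.11$, and Lemma 3 gives

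$$c_t\le\kappa_\infty-(2.1-1.1\cdot1.11^4)\big(\kappa_\infty-\kappa(\theta_t)\big)\le\kappa_\infty.$$

Finally $\theta_{d-2}\to\infty$, so $c_{d-1}=\kappa_\infty+o(1)$. The maximum of (6) is thus $r/r_c+o(1)$, and Lemma 1 gives both statements. The claim about the output follows from $T_\varepsilon=O(\log d)$. □

### 4.3 Recovery just above the barrier

#### 4.3.1 Statement and examples

Leaving zero does not by itself imply recovery. The next theorem shows that a rank of nearly the same order suffices.

**Theorem 3.** *Let $d_1=d_2=d\to\infty$ and $r^*d_3=d^{o(1)}$. Let $\mathcal S^*$ have rate $p\le0.9$ and be independent of $\mathcal L^*$. Suppose that $\sigma=\|\mathcal L^*\|=d^{1+o(1)}$, and that every nonzero slice of $\mathcal L^*$ has a compact SVD $U\Sigma V^H$ with*
$$\|\Sigma/\sigma-I\|=o(1),\qquad\|U\|_{2,\infty},\ \|V\|_{2,\infty}\lesssim d^{-1/2}.$$
*Fix $\delta>0$, and assume*
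$$\frac{2(1+\|\mathcal L^*\|_\infty)\,d}{\lambda\sigma}\le r\le d^{2/3},\qquad\operatorname{dist}\Big(\log_\rho\frac d{10r},\ \mathbb Z\Big)\ge\delta.\tag{7}$$
*Put $\tau=\lfloor\log_\rho(d/(10r))\rfloor$. Then under the uniform rule, with probability $1-o(1)$,*
$$\|\mathcal L_t-\mathcal L^*\|_\infty\le\lambda\|\mathcal M\|\rho^{-t}\qquad\text{for all }\tau+4\le t\le d.$$

The last condition in (7) makes all singular values cross the threshold in the same iteration. For $\delta=1/4$, every interval $[x,1.2x]$ with $x$ large contains an integer $r$ that satisfies it. Two examples show that the lower bounds are nearly attained.

- Let $\mathcal L^*_{ijk}=u_iv_j$ with $u_i,v_j=\pm1$, and let $d_3=d^{o(1)}$. Then $\sigma=dd_3$, so some $r\le5\sqrt{d/d_3}$ succeeds. Theorem 1(II) is tight up to a constant factor.
- In the Gaussian model with $\log d\le N=d^{o(1)}$, the assumptions on $\mathcal L^*$ hold w.h.p. by (T3) and Gaussian tail bounds. Bernstein's inequality gives $\|\mathcal L^*\|_\infty=O(\sqrt{\log d})$. So some $r=O(r_c\sqrt{\log d})$ succeeds.

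#### 4.3.2 Proof of Theorem 3

By (7), $d^{-1/2}\lesssim\gamma^2\le d^{-1/3}$. Let $\mathsf P_\Omega$ restrict a tensor to the support $\Omega$ of $\mathcal S^*$. Let $\mathsf P_T$ be the orthogonal projector that acts on each slice by

$$\mathsf P_TX=XVV^H+UU^HX(I-VV^H),$$

and let $T$ be its range. Define

$$\|\mathcal X\|_\diamond=\max\Big\{\max_i\|\mathcal X(i,:,:)\|_F,\ \max_j\|\mathcal X(:,j,:)\|_F,\ \gamma\|\mathcal X\|_F\Big\},$$

and likewise for matrices. Since $d_3\lesssim1$, bounds written with $\lesssim$ pass freely between a tensor and its slices. Call $X$ *negligible* if $\|X\|_\diamond\lesssim\gamma$ and $\|X\|_\infty\lesssim d^{-2/3}$. In that case $\|X\|\lesssim1$ and $\|X\|_\infty=o(\lambda)$. We write $L=U\Sigma V^H$ and $S$ for corresponding slices of $\mathcal L^*$ and $\mathcal S^*$, and $k$ for the rank of $L$.

**Lemma 5.** *We have $\|\mathsf P_T\mathcal X\|_\diamond\le2\|\mathcal X\|_\diamond$ and $\|\mathsf P_T\mathcal X\|_\infty\lesssim d^{-1/2}\|\mathcal X\|_\diamond$. Moreover, w.h.p.,*
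$$\lambda\|SV\|_{2,\infty},\ \lambda\|S^HU\|_{2,\infty}\lesssim d^{-1/2},\qquad\lambda\|\mathsf P_T\mathcal S^*\|_\diamond\lesssim\gamma,\tag{8}$$
$$\|\mathsf P_T\mathsf P_\Omega e-pe\|_\diamond\le o(1)\|e\|_\diamond\quad\text{for all }e\in T.\tag{9}$$

*Proof.* The entrywise bound follows from the formula for $\mathsf P_T$ and incoherence. The same formula gives

$$(\mathsf P_T\mathcal X)(i,:,:)=\Pi_V\,\mathcal X(i,:,:)+\text{error},\qquad\|\text{error}\|_F\lesssim d^{-1/2}\|\mathcal X\|_F\lesssim\gamma\|\mathcal X\|_\diamond,\tag{10}$$

where $\Pi_V$ is the orthogonal projector that multiplies slices on the right by $VV^H$. The analogous statement holds for columns. This proves the first bound.

Hoeffding's inequality gives the first two bounds in (8), and they imply the third.

If an orthogonal projector $\Pi$ has diagonal entries $\lesssim1/d$, then (T2) gives $\|\Pi(\mathsf P_\Omega-p)\Pi\|\lesssim d^{-1/2}$. Apply this to $\mathsf P_T$, to $\Pi_V$ in each row, and to its analogue in each column. Together with (10), this proves (9). □

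We next describe the uniform rule in one slice. Let $Z$ be the slice of $\mathcal Z_t$, and let $\mathbb V$ be the right singular space of the slice of $\mathcal L_t$. Suppose that $Z$ is injective on $\mathbb V$.

A Procrustes maximizer agrees with the polar factor off the kernel, and it is an arbitrary isometric completion on the kernel. Thus $P_{t+1}$ maps the range of $C_t$ onto $Z\mathbb V$. The projectors onto the ranges of the new frames are

$$\Pi_P=\Pi_1+\Pi_2,\qquad\Pi_Q=\Pi_1'+\Pi_2'.$$

Here $\Pi_1$ and $\Pi_1'$ project onto $Z\mathbb V$ and $Z^HZ\mathbb V$. Given the past, $\Pi_2$ and $\Pi_2'$ are independent uniform completions as in Lemma 2. The slice of $\mu_t\mathcal L_{t+1}$ is $X=\mathfrak S(\Pi_PZ\Pi_Q)$.

**Lemma 6 (One step).** *Let $k\ge1$, $Z=sL+BV^H+H$ and $\mathbb V=\operatorname{range}(V+\Phi)$, where $V^H\Phi=0$. Put $\omega=s\sigma$. Suppose that*
$$\max\{1,\|H\|\}\le h\le d^{1/100},\qquad b:=h+\|B\|+\|H\Phi\|=o(\omega).$$
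*Then w.h.p. $X$ has rank $k$, its right singular space is $\operatorname{range}(V+\Phi')$ with $V^H\Phi'=0$ and $\|\Phi'\|=O(h/\omega)$, and*
$$\mathsf P_TX=\mathsf P_TZ-UV^H+(I-\Pi_P)H\Phi V^H+\xi,\qquad\|\xi\|_F\lesssim hb/\omega.\tag{11}$$

*Proof.* Put $Y=sU\Sigma+B$ and $A=Z(V+\Phi)=Y+H(V+\Phi)$. Both differ from $sU\Sigma$ by $O(b)$, so $Z$ is injective on $\mathbb V$. The range of $\Pi_1$ is that of $A$, and the range of $\Pi_1'$ is that of $V+H^HA(Y^HA)^{-1}$. Hence

$$\|(I-\Pi_1)U\|=O(b/\omega),\qquad\|(I-\Pi_1')V\|=O(h/\omega),\qquad\|Z(I-\Pi_1')\|=O(h).$$

The last two bounds also hold with $\Pi_Q$ in place of $\Pi_1'$. Furthermore, $\Pi_1Z(I-\Pi_1')=0$.

Let $K=\Pi_PZ\Pi_Q$ and $R=Z-K$. From $Z=AV^H-H\Phi V^H+H(I-VV^H)$ we get

$$R=-(I-\Pi_P)H\Phi V^H+(I-\Pi_P)H(I-VV^H)+\Pi_PZ(I-\Pi_Q).$$

Thus $\|R\|=O(b)$, $\|R(I-VV^H)\|=O(h)$ and $RV=-(I-\Pi_P)H\Phi+O(h^2/\omega)$. Since $\Pi_1R=0$, we also have $\|U^HR(I-VV^H)\|=O(hb/\omega)$. Therefore

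$$\mathsf P_TR=-(I-\Pi_P)H\Phi V^H+O(hb/\omega).$$

Next, $K\Pi_2'=\Pi_2Z(I-\Pi_1')\Pi_2'$ has norm $O(\gamma h)=o(1)$ by Lemma 2(b), while $K\Pi_1'$ has rank at most $k$. So $\sigma_{k+1}(K)=o(1)$. Since $\|K-sL\|=O(b)$, the first $k$ singular values of $K$ are $(1+o(1))\omega$.

It follows that $X=K_k-\Theta$, where $K_k$ is the best rank-$k$ approximation of $K$ and $\Theta$ is its polar factor. By (T4), $\|\Theta-UV^H\|_F\lesssim b/\omega$. The singular projectors $\Theta\Theta^H$ and $\Theta^H\Theta$ are equally close to $UU^H$ and $VV^H$, so $\|\mathsf P_T(K-K_k)\|_F\lesssim b/\omega$. Elements of $T$ have rank $\lesssim1$, so (11) follows.

Finally, $\|K(I-VV^H)\|=O(h)$ gives the bound on $\Phi'$. □

Lemma 6 controls the tangent part of $E=X-sL$. Since $X$ has rank $k$, the vanishing of a Schur complement determines the rest:

$$E-\mathsf P_TE=(I-UU^H)EV\cdot(s\Sigma+U^HEV)^{-1}\cdot U^HE(I-VV^H).\tag{12}$$

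All three factors depend only on $\mathsf P_TE$.

**Lemma 7.** *In (12), suppose that $\omega\ge0.1\gamma^{-2}$ and $\mathsf P_TE=B'V^H+e$, where $\|B'\|\lesssim1/\gamma$, $\|B'\|_{2,\infty}\lesssim\gamma$ and $\|e\|_\diamond\lesssim\gamma$. Then $E-B'V^H$ is negligible.*

*Proof.* The matrix $e\in T$ is negligible by Lemma 5. In (12), the first factor has norm $\lesssim1/\gamma$ and row norms $\lesssim\gamma$. The second has norm $O(\gamma^2)$. The third has norm $\lesssim1$ and column norms $\lesssim\gamma$. Their product has Frobenius norm $\lesssim\gamma$ and entries $\lesssim\gamma^4\le d^{-2/3}$. □

*Proof of Theorem 3.* In a slice with $L=0$, the estimates below give $\|Z\|\le d^{1/100}$ at every step. The core stays zero there by Lemma 2(b). We therefore describe the nonzero slices.

**Step 1: the core becomes nonzero.** Since $\|\mathcal M\|=(1+o(1))\sigma$, condition (7) gives

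$$a_\tau\sigma\gamma^2\le\rho^{-\delta}+o(1),\qquad\rho^\delta-o(1)\le a_{\tau+1}\sigma\gamma^2\le\rho+o(1).$$

It also gives $\|a_{\tau+3}\mathcal M\|_\infty\le0.7\lambda$ and $a_{\tau+3}\le0.7\lambda$. Thus $\bar{\mathcal Z}_t=a_{t+1}\mathcal M$ for $t\le\tau$.

By Lemma 2, the sketch of $L$ has $k$ singular values $(1+o(1))\gamma^2\sigma$, and the sketch of $\lambda S$ has norm $\lesssim\gamma$. So $\mathcal C_t=0$ for $t\le\tau$, and the slice $X_1$ of $\mu_\tau\mathcal L_{\tau+1}$ has rank $k$ and norm at most $1$.

Let $K=a_{\tau+1}\Pi_P(L+S)\Pi_Q$ have leading singular triplets $U_1,\Sigma_1,V_1$ of rank $k$. We have $V_1=K^HU_1\Sigma_1^{-1}$ and $\|U^HU_1\|\le2\gamma$. Hence

$$V_1=\Pi_QVG_1+\Pi_QG_2,\qquad\|G_1\|=O(1/\gamma),\quad\|G_2\|\lesssim\gamma.$$

Let $x^H$ be a row of $I$ or of $\lambda S$. Then $\|x\|\lesssim1$ and $\|x^HV\|\lesssim d^{-1/2}$, so Lemma 2(a) gives $\|x^HV_1\|\lesssim d^{-1/2}+\gamma^2$. The same argument applies to $U_1$. Thus

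$$\|U_1\|_{2,\infty},\ \|V_1\|_{2,\infty},\ \lambda\|SV_1\|_{2,\infty}\lesssim\gamma^2.\tag{13}$$

In particular, $X_1$ is negligible. No entry is clipped, and $\mathcal S_{\tau+1}=0$.

For a unit vector $y$ in the range of $V_1$, we have $1<\|Ky\|\le(\rho+o(1))\gamma^{-1}\|V^Hy\|+o(1)$. So $\|(V^HV_1)^{-1}\|\le2/\gamma$.

**Step 2: two iterations align the frames.** At iteration $\tau+1$, apply Lemma 6 with

$$s=a_{\tau+2},\qquad B=0,\qquad H=a_{\tau+2}S-X_1,\qquad V+\Phi=V_1(V^HV_1)^{-1}.$$

Here $h\lesssim1$, $b\lesssim1/\gamma$ and $\omega\ge\gamma^{-2}$. Put $B'=(I-\Pi_P)H\Phi$, so that $\|B'\|\lesssim1/\gamma$.

By (8) and (13), the rows of $H(V+\Phi)$ and of $H\Phi$ have norm $\lesssim\gamma$. The rows of $\Pi_1$ then have norm $\lesssim\|A\|_{2,\infty}/\omega\lesssim\gamma^2$. By Lemma 2(a), $\|\Pi_2H\Phi\|_{2,\infty}\le\|\Pi_2\|_{2,\infty}\|\Pi_2H\Phi\|\lesssim\gamma$. Consequently $\|B'\|_{2,\infty}\lesssim\gamma$.

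Let $X$ be the new slice. By (8), (11) and Lemma 7, $X-sL-B'V^H$ is negligible. The quantity to be clipped is therefore

$$Z-X=a_{\tau+2}S-B'V^H+\text{negligible}.$$

As a tensor, it has entries at most $0.7\lambda+o(\lambda)$. Hence it equals $\mathcal W_{\tau+2}$, and $\mathcal S_{\tau+2}=0$.

At iteration $\tau+2$, apply Lemma 6 with $s=\mu_{\tau+2}$, $B=-B'$, $H=a_{\tau+3}S+\text{negligible}$ and $\|\Phi\|\lesssim\gamma^2$. Since $\mu_t\ge0.1a_t$, we have $\omega\ge0.1\gamma^{-2}$. Lemma 7 shows that $X-sL-BV^H$ is negligible, so $BV^H$ cancels in $Z-X$. With $t_1=\tau+3$, we conclude that

$$\mathcal S_{t_1}=0,\qquad\mathcal W_{t_1}-a_{t_1}\mathcal S^*\text{ is negligible}.\tag{14}$$

**Step 3: the error recursion.** For $t\ge t_1$, put $w_t=\min\{a_t,\lambda\}$ and

$$\mathcal E_{t+1}=\mu_t(\mathcal L_{t+1}-\mathcal L^*),\qquad e_{t+1}=\mathsf P_T\mathcal E_{t+1},\qquad\mathcal D_t=\mu_t(\mathcal S^*-\mathcal S_t),$$
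$$\Delta_t=\mathcal W_t-w_t\mathcal S^*,\qquad\mathcal G_t=\mathcal D_t-\rho(w_t-w_{t-1})\mathcal S^*.$$

Then $\mathcal G_{t_1}=0$ and $\mathcal Z_t=\mu_t\mathcal L^*+\mathcal D_t+\mathcal W_t$. From (3),

$$\mathcal W_{t+1}=\mathcal W_t-\mathcal E_{t+1}+\mathcal D_{t+1}/\rho,\qquad\Delta_{t+1}=\Delta_t-\mathcal E_{t+1}+\mathcal G_{t+1}/\rho,\tag{15}$$
$$\mathcal W_{t+1}=\operatorname{clip}_\lambda\big((w_t+\mu_t)\mathcal S^*+\Delta_t-\mathcal E_{t+1}\big).\tag{16}$$

Clipping is monotone and $1$-Lipschitz, and it maps $(w_t+\mu_t)\mathcal S^*$ to $w_{t+1}\mathcal S^*$. Thus, entrywise,

$$|\Delta_{t+1}|\le|\Delta_t-\mathcal E_{t+1}|,\qquad|\mathcal G_{t+1}|\le\rho|\Delta_t-\mathcal E_{t+1}|.\tag{17}$$

Let $m_n=\|\Delta_{t_1}\|_\diamond+\sum_{t_1<t\le n}\|e_t\|_\diamond$. We prove by induction on $n\le d$ that $m_n\le\gamma d^{1/200}$, and that Lemma 6 applies with $B=0$ and $h=d^{1/100}$ at iterations $t_1,\dots,n-1$. The case $n=t_1$ is (14).

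Assume the claim for some $n<d$. For $t_1<t\le n$, formula (12) and Lemma 5 give

$$\|\mathcal E_t-e_t\|_F\lesssim\|e_t\|_\diamond^2,\qquad\|\mathcal E_t\|_\infty\lesssim\big(d^{-1/2}+\gamma^2\|e_t\|_\diamond\big)\|e_t\|_\diamond.\tag{18}$$

Summing in (17), we obtain

$$\|\Delta_t\|_\diamond,\ \|\mathcal G_t\|_\diamond\le3m_t\quad(t\le n),\qquad\|\Delta_t-\mathcal E_{t+1}\|_\infty=o(\lambda)\quad(t<n).\tag{19}$$

Hence $\|\mathcal D_n+\mathcal W_n\|\lesssim d^{1/200}$. Lemma 6 therefore applies at iteration $n$, with $\omega=\mu_n\sigma\ge0.1\gamma^{-2}\rho^{n-t_1}$ and $\|\Phi\|=O(h/\omega)$.

Let $\mathcal O$ be the tensor with slices $UV^H$. The last two terms of (11) have Frobenius norm $\lesssim h^2/\omega$, so for $t_1\le t\le n$,

$$e_{t+1}=\mathsf P_T(\mathcal D_t+\mathcal W_t)-\mathcal O+\xi_t,\qquad\|\xi_t\|_F\le\gamma\rho^{t_1-t}.$$

In particular, $\|e_{t_1+1}\|_\diamond\lesssim\gamma$. Eliminating $\mathcal W$ by (15) gives

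$$e_{t+2}=\mathsf P_T\big[(1+\rho^{-1})\mathcal D_{t+1}-\mathcal D_t\big]+\xi_{t+1}-\xi_t.$$

The increments of $w_t$ sum to at most $\lambda$. By (8), for $t<n$,

$$e_{t+2}=\mathsf P_T\big[(1+\rho^{-1})\mathcal G_{t+1}-\mathcal G_t\big]+\mathcal F_t,\qquad\sum_t\|\mathcal F_t\|_\diamond\lesssim\gamma.\tag{20}$$

**Step 4: closing the induction.** Let $t_c$ be the first $t$ with $a_t\ge\lambda$. For $t\le n$, equations (16) and (19) have three consequences.

- No entry outside $\Omega$ is clipped, so $\mathcal G_t$ is supported on $\Omega$.
- If $t\le t_c-2$, then $a_t<\lambda/1.1$. Nothing is clipped, and $\mathcal G_t=0$.
- If $t\ge t_c+1$, then $w_{t-1}+\mu_{t-1}\ge1.1\lambda$, so $\mathsf P_\Omega\Delta_t=0$. By (15), $\mathcal G_t=\rho\mathsf P_\Omega\mathcal E_t$ for $t\ge t_c+2$.

By (20), $m_t\lesssim\gamma$ up to $t=t_c-1$. By (19) and (20), each of the next four iterations loses only a constant factor. So $m_t\lesssim\gamma$ for $t\le\min\{n+1,t_c+3\}$.

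For $t_c+2\le t<n$, equations (9), (18) and (20) give

$$e_{t+2}=2.1p\,e_{t+1}-1.1p\,e_t+\mathcal F_t+o(\|e_{t+1}\|_\diamond+\|e_t\|_\diamond),$$

where the last term is measured in $\|\cdot\|_\diamond$. Both roots of $z^2-2.1pz+1.1p$ have modulus $\sqrt{1.1p}\le\sqrt{0.99}$. The impulse response at lag $j$ is therefore at most $(j+1)0.99^{j/2}$, which is summable. Hence

$$m_{n+1}\le d^{o(1)}\gamma+o(1)\,m_n\le\gamma d^{1/200}.$$

This closes the induction. By (18), $\|\mathcal E_t\|_\infty=o(\lambda)$ for $t_1<t\le d$. Dividing by $\mu_{t-1}$ proves the theorem. □

## 5 Consequences and differences with prior works

### 5.1 Consequences for the sub-optimality bound

Theorem 3 of [16] bounds the objective gap by a quantity larger than $\|\mathcal M\|_1$. The trivial decomposition $(0,\mathcal M)$ already has objective $\lambda\|\mathcal M\|_1$. For small $r$, no valid bound can improve substantially on this trivial value.

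**Corollary 1.** *Let $d_1=d_2=d$, and use the coordinate rule with $1\le r\le\sqrt{d/d_3}/2.1$. Let $\mathcal M_{ijk}=u_iv_j$ with $u_i,v_j=\pm1$. Then $(\mathcal M,0)$ is the unique solution of (1), and (1) and (2) both have optimal value $d$. The output of the algorithm has objective at least $(1-\varepsilon)\sqrt{dd_3}\cdot d$. Its gap is at least $(1-\varepsilon-\lambda)\lambda\|\mathcal M\|_1$.*

*Proof.* The tensor $\mathcal M$ has tubal rank one and $\|\mathcal M\|_\star=d$. The tensor $\lambda^2\mathcal M$ has spectral norm $1$ and inner product $d$ with $\mathcal M$. Thus every feasible pair satisfies

$$\|\mathcal L\|_\star+\lambda\|\mathcal S\|_1\ge d+(\lambda-\lambda^2)\|\mathcal S\|_1.$$

By Theorem 1 and Section 3.2, the output has $\|\mathcal S\|_1\ge(1-\varepsilon)d^2d_3$. □

**Example.** Take the $25\times25$ all-ones matrix, with $d_3=1$, $r=2$, $\varepsilon=10^{-7}$ and the coordinate rule. Then $a_4<\lambda=0.2<a_5$, and the algorithm stops with $\mathcal S_6=\mathcal S_7=\mathcal M$. The two multipliers $\mathcal Y_7$ and $\mathcal Y_7^1$ of [16] coincide. Proposition 1 of [16] then asserts that the output is within $625\varepsilon$ of optimal. Its objective is $125$ and the optimum is $25$, so that proposition is false as stated. The example does not contradict the inequality stated in Theorem 3 of [16].

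### 5.2 Differences with prior works

1. The failure in [8] is caused by fast penalty growth. The proof of Theorem 1(I) uses only $\mu_0=1/\|\mathcal M\|$ and $\mu_{t+1}\le1.1\mu_t$, so it also applies to a constant penalty.
2. The barrier comes from the third factor, which distinguishes [16] from [9]. With two factors, the thresholded matrix is $P^\top Z$. On the input of Corollary 1 with $d_3=1$, a zero core eventually gives $Z=\lambda M$, and then $\|P^\top Z\|=\sqrt r$ for the coordinate frame. Rank two already suffices to leave zero.
3. The results in [6, 11, 12] describe stationary points. Ours describe the trajectory from the prescribed starting point.

We ran no experiments. The synthetic tests in [16] have $d\le500$ and lie outside the ranges of Theorems 1 and 2. Some report success below $r_c$: for example, $r=30$ with $d=500$ and $r^*=5$, where $r_c>62$. We do not know how much of this difference is due to finite size and how much to implementation details. Theorem 2 is an asymptotic statement about iteration (3).

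## 6 Conclusion

With its published parameters and coordinate or uniformly random frames, TriFac needs an initialized rank that grows with the dimension. In particular, for fixed $d_3$ and large $d$, the choice $r=2r^*=O(1)$ returns a zero low-rank part. In the Gaussian regime of Theorem 2, the threshold for leaving zero is $r_c$. Under the assumptions of Theorem 3, a rank of nearly the same order gives recovery.

Two questions remain open. One is whether the factor $\sqrt{\log d}$ between leaving zero and recovery in the Gaussian model can be removed. The other is what rank suffices when the unused columns of the frames are chosen from the data, a case that our lower bounds do not cover.
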